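# The hard phase of matrix compressed sensing depends on the singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix compressed sensing with sparse i.i.d. factors, replica calculations predict a hard phase that does not depend on the rank and persists however sparse the factors are. Such factors make all nonzero singular values asymptotically equal, and we ask what happens when they are not. We consider square matrices of fixed rank with known singular values, Gauss–Bernoulli factors of density $0<\rho<1$, and noiseless Gaussian measurements. We prove an explicit threshold $\alpha_c$ for the measurement rate. Above it, a polynomial-time first-order algorithm recovers the matrix to any precision. Below it, every algorithm that accesses the operator through $o(\sqrt{M/\log M})$ vector contractions fails, $M$ being the side of the matrix. Equal singular values are the worst case. The smallest width $\alpha_c-\rho$ of the hard phase, over all ranks and all spectra of condition number at most $\kappa$, is of order $\kappa^{-1/p_c}$ for an explicit exponent $p_c(\rho)>1$. For singular values $(s/R)^p$, the width vanishes as the rank $R$ grows if and only if $p\ge p_c$.

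## I. INTRODUCTION

A matrix that is both of low rank and sparse has few degrees of freedom, but efficient algorithms rarely manage to exploit both structures. Combining the usual convex penalties gains little over the better of the two [1]. Alternating methods reach the right order of measurements when the factors have dominant entries [2]. Whether the remaining gap is intrinsic is still listed as unclear in a recent survey [3].

Schülke, Schniter and Zdeborová [4] gave a quantitative prediction for factors with i.i.d. entries of density $\rho$. In their phase diagram, recovery is possible above the rate $\alpha=\rho$. The message-passing algorithm of [5], however, needs a rate $\alpha_1(\rho)\ge1/2$, even as $\rho\to0$. Neither line depends on the rank.

Their model has one more feature: since the columns of the factors are identically distributed, the spectrum is flat. In this paper we ask how much of the hard phase is due to this degeneracy. Guarantees for nonconvex methods suggest that a spread spectrum should hurt. For instance, the recent bound of [6] on the number of measurements grows like the square of the condition number. We find the opposite. Strong components are recovered first, after which they cost only their number of nonzero entries. A sufficiently spread spectrum removes the hard phase in the limit of large rank, and we determine how much spread is needed.

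The mechanism is that of power allocation in sparse superposition codes [7, 8]. For dense matrices, Romanov and Gavish [9] studied message passing with singular value shrinkage and noted that flat spectra are least favorable for soft thresholding. Bayes-optimal errors for rotationally invariant priors are proved in [10]. Neither work treats sparse factors. Power-law decay of the *entries* of singular vectors is exploited in [11] for a different problem.

Our proofs use Gaussian conditioning [12, 13]. The lower bound is in the spirit of the optimality results for a constant number of first-order iterations [14, 15] and of the query bounds for principal component analysis [16]. It allows polynomially many queries, with arbitrary computation between them. For a flat spectrum it establishes the easy/hard line of [4] as a sharp threshold for this class of algorithms. It is not a lower bound for all polynomial-time algorithms.

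### A. Definition of the problem

#### 1. The probabilistic model

Fix $\rho\in(0,1)$, a rank $R$, and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_R)$ with $\theta_s>0$. Let
$$X=\frac1M\,U\Theta V^{\top},\qquad U,V\in\mathbb R^{M\times R},$$
where the entries of $U$ and $V$ are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$. The nonzero singular values of $X$ converge to the $\theta_s$. We observe
$$y=\mathcal A(X),\qquad y_l=\sum_{\mu,\nu}A_{l\mu\nu}X_{\mu\nu},\qquad l\le L=\lfloor2\alpha MR\rfloor,$$
where the $A_{l\mu\nu}$ are i.i.d. standard Gaussians. The parameters $\rho,\Theta,\alpha$ are known and stay fixed as $M\to\infty$. Up to normalization, $\Theta=I$ is the noiseless version of the case study of [4].

For $\alpha>\rho$ the matrix is identifiable. Indeed, matrices whose factors have at most $(\rho+\delta)M$ nonzero entries per column form a set of dimension less than $L$, for small $\delta$. Almost surely, Gaussian measurements separate $X$ from all its other elements [17].

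#### 2. First-order algorithms

A *query* returns one of the three contractions
$$A(\cdot,a,b)\in\mathbb R^L,\qquad A(g,\cdot,b)\in\mathbb R^M,\qquad A(g,a,\cdot)\in\mathbb R^M,$$
for vectors $g\in\mathbb R^L$ and $a,b\in\mathbb R^M$ chosen by the algorithm. A *first-order algorithm* knows $y$, may be randomized, and accesses $A$ only through adaptive queries. Gradient descent on the factors and power iteration use $O(1)$ queries per iteration. Running times count real arithmetic operations.

### B. Notations

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\preceq$ for the order on symmetric matrices. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $M$. We use standard net and concentration bounds [18], in particular that w.h.p.
$$|A(g,a,b)|\le C\sqrt M\quad\text{for all unit vectors }g,a,b.\tag{1}$$

For $u$ drawn from the prior and $z\sim\mathcal N(0,1)$, let
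$$F(\gamma)=\mathbb E\big[\mathbb E[u\mid\sqrt\gamma u+z]^2\big].$$
This function is continuous and strictly increasing. It satisfies $\gamma/(1+\gamma)\le F(\gamma)<1$, and $F(\gamma)\sim\gamma$ as $\gamma\to0$. Define
$$q(\lambda)=\inf\{q\in(0,1]:F(\lambda q)<q\},\qquad m(\lambda)=\frac\lambda2\big(1-q(\lambda)^2\big).$$
Then $q$ is nondecreasing and $F(\lambda q(\lambda))=q(\lambda)$. Also $q(\lambda)=0$ for $\lambda<1$, and $q(\lambda)\ge1-1/\lambda$. In particular $0\le m\le1$. The threshold is
$$\boxed{\ \alpha_c(\theta)=\sup_{x>0}\ \frac1R\sum_{s=1}^R m(x\theta_s^2)\ }\tag{2}$$
For a flat spectrum it equals $\alpha_1=\sup m\ge1/2$, which is the "uninformed" line of [4].

### C. Results

**Theorem 1.** *Consider the model of Sec. I A.*

*(i) If $\alpha>\alpha_c(\theta)$, there is a first-order algorithm that, given $\varepsilon\in(0,1/2)$, w.h.p. returns $\hat X$ with $\|\hat X-X\|\le\varepsilon$. It makes $O(\log^2M+\log(1/\varepsilon))$ queries and runs in time polynomial in $M$ and $\log(1/\varepsilon)$.*

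*(ii) If $\alpha<\alpha_c(\theta)$, let $x$ be any number with $R^{-1}\sum_sm(x\theta_s^2)>\alpha$. Every first-order algorithm with $o(\sqrt{M/\log M})$ queries, whatever its running time, has $\|\hat X-X\|^2\ge2\alpha R/x$ w.h.p.*

The hard phase for first-order algorithms is therefore the interval $\rho<\alpha<\alpha_c(\theta)$. The next theorem describes its width. Limits in $R$ are taken after $M\to\infty$.

**Theorem 2.** *For $\rho\in(0,1)$ we have $\alpha_1>\rho$, and the equation*
$$\int_0^\infty\big(m(\lambda)-\rho\big)\,\lambda^{\frac1{2p}-1}\,d\lambda=0\tag{3}$$
*has exactly one root $p_c=p_c(\rho)$ in $(1,\infty)$. Moreover:*

*(a) For every spectrum, $\rho+(\alpha_1-\rho)/R\le\alpha_c(\theta)\le\alpha_1$. The upper bound is attained by flat spectra. The lower bound is the limit when all ratios of consecutive singular values diverge.*

*(b) For $\theta_s=(s/R)^p$ with $p>0$, the threshold converges as $R\to\infty$. Its limit is $\rho$ if and only if $p\ge p_c$.*

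*(c) The infimum of $\alpha_c(\theta)-\rho$ over all ranks and all spectra with $\max\theta_s/\min\theta_s\le\kappa$ lies between $c(\rho)\,\kappa^{-1/p_c}$ and $\kappa^{-1/p_c}$.*

*(d) $p_c\sim1/(4\rho)$ as $\rho\to0$, and $p_c\to1$ as $\rho\to1$.*

## II. ALGORITHMS

### A. Subspace form

An algorithm in *subspace form* keeps orthonormal bases of subspaces $\mathcal G\subset\mathbb R^L$ and $\mathcal U,\mathcal V\subset\mathbb R^M$. In a *step* it appends one basis vector, chosen from what it has seen. It then receives all contractions whose two arguments are basis vectors. Any algorithm with $T$ queries can be simulated with $2T$ steps.

The new information in a step consists of one vector for each new pair of basis vectors:
$$\text{type L: }P_{\mathcal G}^\perp A(\cdot,a,b),\qquad\text{type U: }P_{\mathcal U}^\perp A(g,\cdot,b),\qquad\text{type V: }P_{\mathcal V}^\perp A(g,a,\cdot).$$
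The projected-out components are entries $A(g,a,b)$ that were already known. We regard these vectors as revealed one at a time. Set
$$Q_u=\frac{U^\top P_{\mathcal U}U}M,\qquad Q_v=\frac{V^\top P_{\mathcal V}V}M,$$
$$X_\parallel=P_{\mathcal U}XP_{\mathcal V},\qquad X_\perp=P_{\mathcal U}^\perp XP_{\mathcal V}^\perp,\qquad\tau=\|X-X_\parallel\|.$$
Since $U^\top U/M$ and $V^\top V/M$ tend to $I$,
$$\begin{aligned}\tau^2&=\operatorname{Tr}\Theta^2-\operatorname{Tr}(\Theta Q_u\Theta Q_v)+o(1),\\ \|X_\perp\|^2&=\operatorname{Tr}\big(\Theta(I-Q_u)\Theta(I-Q_v)\big)+o(1).\end{aligned}\tag{4}$$

### B. The main iteration

The algorithm uses constants $K,K'$ and a finite family $\mathfrak F$ of bounded Lipschitz maps $\mathbb R^R\to\mathbb R^R$. They are chosen in Sec. III D.

Reserve $K$ batches of $\lceil\sqrt M\rceil$ measurements and one further measurement. All vectors of $\mathcal G$ will vanish on the reserved coordinates. Start with $\mathcal G=0$ and with $\mathcal U=\mathcal V$ spanned by the first $R$ coordinate vectors. Round $k=1,\dots,K$ is as follows.

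1. **Regression.** On batch $k$, regress $y$ on the vectors $A(\cdot,a,b)$, with $a,b$ in the current bases. This gives an estimate $\hat X_\parallel$ and a mean squared residual $\hat\tau^2$.

2. **Residual.** Let $r$ be $y-\mathcal A(\hat X_\parallel)$ with its reserved coordinates set to zero. Append a unit vector $g_k$ along $P_{\mathcal G}^\perp r$ (any admissible vector if this is zero). Put $\hat h_k=g_k\cdot r/\hat\tau^2$, $\hat h=\sum_{i\le k}\hat h_ig_i$ and $\hat g=\hat h/\|\hat h\|$.

3. **Denoising.** For each pair $(g_i,b)$, let $\mathcal U'$ be the value of $\mathcal U$ when its type U vector was revealed, and put
$$z_{ib}=P_{\mathcal U'}^\perp A(g_i,\cdot,b)+\hat h_i\,P_{\mathcal U'}\hat X_\parallel b.$$
Let $Z$ have columns $\sum_i(\hat g\cdot g_i)z_{ib}$, indexed by the basis of $\mathcal V$. Let $E$ contain its top $R$ right singular vectors. Compute $f(ZE)$ row by row for each $f\in\mathfrak F$. Do the same with the roles of $U$ and $V$ exchanged.

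4. **Spectral step.** Run $K'\log M$ power iterations on $B=P_{\mathcal U}^\perp A(\hat g,\cdot,\cdot)P_{\mathcal V}^\perp$ from a random vector. Here the two projections are frozen at their values at the start of the round. Enlarge $\mathcal U$ and $\mathcal V$ by the iterates, and then by the columns computed in item 3.

Each round repeats the spectral step because weak components become visible only after strong ones have been subtracted. In total there are $O(\log M)$ steps and $O(\log^2M)$ queries.

### C. Final refinement

The following local result is proved in Appendix A. It uses only the unreserved measurements.

**Lemma 1.** *Let $\alpha>\rho$. There are $r_0>0$ and an iteration with $O(1)$ queries per step for which the following holds w.h.p. From every pair with $\|U^0-U\|^2+\|V^0-V\|^2\le r_0^2M$, the iteration reaches error at most $Ce^{-ck}$ on $X$ after $k$ steps.*

For each round, take the top $R$ left and right singular vectors $\tilde U,\tilde V$ of $\hat X_\parallel$. Run the iteration from $\sqrt M(\tilde UO_1,\tilde VO_2)$, for all $O_1,O_2$ in a fixed fine net of the orthogonal group. Among these $O(1)$ candidates, return the one that best fits the last reserved measurement.

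## III. ASYMPTOTIC ANALYSIS

### A. The conditional law of the operator

Let $g$ be a basis vector of $\mathcal G$ or a unit vector of $\mathcal G^\perp$. At any moment, the matrix $A(g,\cdot,\cdot)$ has been revealed on some subspace $\mathcal K_g\subset\mathbb R^{M\times M}$, which is the same for all $g\in\mathcal G^\perp$. Let $X_g$ be the projection of $X$ on $\mathcal K_g^\perp$. Between steps, $X_g=X_\perp$ for $g\in\mathcal G$ and $X_g=X-X_\parallel$ for $g\in\mathcal G^\perp$.

Define $h\in\mathbb R^L$ by
$$g\cdot h=\langle A(g,\cdot,\cdot),X_g\rangle/\|X_g\|^2.$$
Since $\langle A(g,\cdot,\cdot),X\rangle=g\cdot y$, the vector $h$ is determined by $U,V$ and the revealed data. Initially $h=y/\|X\|^2$. Between steps,
$$P_{\mathcal G}^\perp h=P_{\mathcal G}^\perp\big(y-\mathcal A(X_\parallel)\big)/\tau^2.\tag{5}$$

**Lemma 2.** *Condition on $U,V$ and the past. The restriction of $A(g,\cdot,\cdot)$ to a subspace $\mathcal S\subset\mathcal K_g^\perp$ is Gaussian, with*
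$$\text{mean }(g\cdot h)P_{\mathcal S}X\quad\text{and covariance}\quad I_{\mathcal S}-\frac{P_{\mathcal S}X\otimes P_{\mathcal S}X}{\|X_g\|^2}.$$
*These restrictions are independent as $g$ ranges over the basis of $\mathcal G$ and an orthonormal basis of $\mathcal G^\perp$. Revealing one of them changes $g\cdot h$ by a centered Gaussian whose variance is the increase of $\|X_g\|^{-2}$.*

*Proof.* Given $U,V$, everything seen so far is an adaptively chosen linear observation of $A$. By induction, the unrevealed parts of the rows are independent standard Gaussians on $\mathcal K_g^\perp$, each conditioned on its inner product with $X_g$. This gives the mean and covariance.

Put $n=\|P_{\mathcal S}X\|^2$ and $n'=\|X_g\|^2-n$. The revealed inner product with $P_{\mathcal S}X$ is $(g\cdot h)n+\zeta$, where $\zeta$ is centered with variance $nn'/(n+n')$. The new value of $g\cdot h$ is $g\cdot h-\zeta/n'$. The variance of this change is $1/n'-1/(n+n')$. ∎

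In particular, a type U vector has mean
$$P_{\mathcal U}^\perp Uc,\qquad c=(g\cdot h)\,\Theta V^\top b/M,\tag{6}$$
and its covariance differs from the identity on $\mathcal U^\perp$ in only one direction.

### B. No first-order algorithm passes the threshold

**Lemma 3.** *Let $\eta>0$, $\bar q_s\in(0,1)$ and $\bar\gamma_s$ satisfy*
$$\bar\gamma_s>2\alpha R\,\theta_s^2\bar q_s/\eta,\qquad F(\bar\gamma_s)<\bar q_s.$$
*For any algorithm with $T=o(\sqrt{M/\log M})$ steps, the following hold w.h.p.*

*(a) $Q_u,Q_v\preceq\mathrm{diag}(\bar q_s)$ at all steps up to and including the first one with $\tau^2<\eta$.*

*(b) Before that step, $\|h\|^2=L/\tau^2+o(M)$. For each basis vector $g$, the number $g\cdot h$ stays within $\log M$ of its value when $g$ was appended.*

*(c) If $\tau^2$ never falls below $\eta$, the output satisfies $\|\hat X-X\|^2\ge\sum_s\theta_s^2(1-\bar q_s^2)$.*

*Proof.* Let $t_*$ be the first step at which $\tau^2<\eta$ or the bound in (a) fails, with $t_*=T+1$ if there is none. The subspaces at step $t_*$ are functions of the data revealed before it. By (4), all the $\|X_g\|$ are bounded below during the steps $t<t_*$.

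**The vector $h$.** By Lemma 2, $h$ is a martingale with conditionally Gaussian increments. Type L vectors contribute total variance $\tau^{-2}-\|X\|^{-2}$ to each direction that stays in $\mathcal G^\perp$. Each basis vector of $\mathcal G$ receives total variance $O(1)$. A Gaussian maximal inequality gives the second claim of (b) before $t_*$.

The compensator of $\|h\|^2$ is $L(\tau^{-2}-\|X\|^{-2})+O(T)$, and $\|h\|^2$ starts at $L/\|X\|^2+o(M)$. The operator norms of the increment covariances sum to $O(T)$. Hence the martingale part of $\|h\|^2$, stopped if $\|h\|^2$ exceeds a large multiple of $M$, has variance $O(MT)=o(M^2)$. Doob's inequality gives the first claim of (b) before $t_*$.

Call *good* the event that these estimates hold, that $U^\top U/M$ and $V^\top V/M$ are within $M^{-1/3}$ of $I$, and that $y$ and all revealed vectors have norm at most $M^2$. It holds w.h.p.

On the good event, sum $cc^\top$ over the coefficient vectors (6) that occur before $t_*$. For each $b$, the sum of $(g\cdot h)^2$ over $g$ is at most $(\|h\|+2\sqrt T\log M)^2\le L/\eta+o(M)$. Therefore
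$$\sum cc^\top\preceq\Big(\frac{2\alpha R}\eta+o(1)\Big)\Theta\,\mathrm{diag}(\bar q_s)\,\Theta\ \prec\ \bar\Gamma:=\mathrm{diag}(\bar\gamma_s),\tag{7}$$
with a margin that does not depend on $M$. The same holds for type V.

**Comparison with scalar channels.** The *label* of a run consists of $t_*$, the kinds of the steps, and the following numbers, rounded to multiples of $M^{-C_0}$ for a large constant $C_0$:

- $\|X\|^2$;
- the entries of $U^\top a/\sqrt M$ and $V^\top b/\sqrt M$, for basis vectors chosen before $t_*$;
- the value of $g\cdot h$ at each revelation of type U or V before $t_*$.

Only $e^{O(T^2\log M)}=e^{o(M)}$ labels occur on the good event.

Fix such a label $\ell$. Define an auxiliary law $\mathbb P_\ell$ by drawing $U,V$ from the prior and giving the algorithm the following answers before step $t_*$.

- The true conditional laws of $y$ and of the type L vectors depend on $U,V$ only through the numbers listed above. Use these laws with the values recorded in $\ell$.
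- For type U, answer $P_{\mathcal U}^\perp(Uc+w)$, with $w$ a fresh standard Gaussian vector and $c$ computed from $\ell$ by (6). Treat type V in the same way.

Compare the two laws on the good runs with label $\ell$. Rounding changes each conditional density by at most a factor 2. The true covariance of a type U or V vector is at most the identity and has determinant bounded below. Replacing it by the identity therefore costs at most a constant factor. On these runs, the true joint density of $U,V$ and the data is thus at most $e^{O(T^2)}$ times the density under $\mathbb P_\ell$.

It now suffices to prove that, under each $\mathbb P_\ell$, the bound in (a) fails at $t_*$ with probability at most $e^{-cM}$, and likewise for (c).

Under $\mathbb P_\ell$ the vectors $c$ are deterministic and satisfy (7). All the answers can therefore be generated, using independent randomness, from
$$\Xi_u=U\bar\Gamma^{1/2}+W_u,\qquad\Xi_v=V\bar\Gamma^{1/2}+W_v,$$
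where $W_u,W_v$ are standard Gaussian matrices.

Let $\hat U,\hat V$ be the posterior means given these observations. The entries of $U-\hat U$ and $V-\hat V$ are conditionally independent and centered. They are also uniformly sub-Gaussian. Indeed, the scalar posterior given an observation $\xi$ is a mixture of a Gaussian with mean $O(|\xi|)$ and an atom at zero with weight $O(e^{-c\xi^2})$.

Fix $\delta>0$. A union bound over a net of size $5^T$ in the unit sphere of $\mathcal U$ gives $\|P_{\mathcal U}(U-\hat U)\|\le\delta\sqrt M$, except with probability $e^{-cM}$. By Bernstein's inequality, with a similar failure probability, $U^\top U/M$ is within $\delta$ of $I$, while $\hat U^\top\hat U/M$ and $\hat U^\top U/M$ are within $\delta$ of $\mathrm{diag}(F(\bar\gamma_s))$. Thus
$$Q_u\preceq\mathrm{diag}(F(\bar\gamma_s))+C\delta I\preceq\mathrm{diag}(\bar q_s)$$
for small $\delta$. The same holds for $Q_v$. This proves (a), and hence (b).

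For (c), put $\bar X=\hat U\Theta\hat V^\top/M$ and write
$$M(X-\bar X)=(U-\hat U)\Theta V^\top+\hat U\Theta(V-\hat V)^\top.$$
Apply the sub-Gaussian bound to each term, conditioning also on $V$ for the first. Except with probability $e^{-cM}$, we get $|\langle X-\bar X,\hat X-\bar X\rangle|\le\delta\|\hat X-\bar X\|$. Then
$$\|\hat X-X\|^2\ge\|X-\bar X\|^2-\delta^2\ge\sum_s\theta_s^2\big(1-F(\bar\gamma_s)^2\big)-C\delta,$$
which gives (c) for small $\delta$. ∎

**Proof of Theorem 1(ii).** Put $\lambda_s=x\theta_s^2$. The assumption says that $\sum_s\theta_s^2(1-q(\lambda_s)^2)>2\alpha R/x$. By the definition of $q$, we can choose $\bar q_s\in(0,1)$ and $\eta$ with
$$F(\lambda_s\bar q_s)<\bar q_s,\qquad 2\alpha R/x<\eta<\sum_s\theta_s^2(1-\bar q_s^2).$$
Apply Lemma 3 with $\bar\gamma_s=\lambda_s\bar q_s$. By (a) and (4), w.h.p. there is no first step with $\tau^2<\eta$. Part (c) gives the result. ∎

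### C. State evolution equations

Consider the channel $\xi=C^\top u+z$, where $u\in\mathbb R^R$ has i.i.d. entries from the prior and $z$ is standard Gaussian. Let $\mathbf F(CC^\top)$ be the second-moment matrix of $\mathbb E[u\mid\xi]$. The map $\mathbf F$ is continuous and monotone, and it acts as $F$ on diagonal matrices. Comparison with linear estimation gives $\mathbf F(\Gamma)\succeq\Gamma(I+\Gamma)^{-1}$.

For matrices $0\preceq Q_u,Q_v\preceq I$ with $t:=\operatorname{Tr}\Theta^2-\operatorname{Tr}(\Theta Q_u\Theta Q_v)>0$, put
$$\Lambda=\frac{2\alpha R}{t}\,\Theta^2,\qquad\Gamma_u=\Lambda^{1/2}Q_v\Lambda^{1/2},\qquad\Gamma_v=\Lambda^{1/2}Q_u\Lambda^{1/2},$$
$$\varrho=\big\|(I-Q_u)^{1/2}\Lambda^{1/2}(I-Q_v)^{1/2}\big\|_{\rm op}.$$
We do not assume that the overlaps are diagonal.

**Lemma 4.** *Let $\alpha>\alpha_c(\theta)$ and $\eta>0$. There is $c_0>0$ such that, whenever $t\ge\eta/2$,*
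$$\max\big\{\lambda_{\max}(\mathbf F(\Gamma_u)-Q_u),\ \lambda_{\max}(\mathbf F(\Gamma_v)-Q_v),\ \varrho-1\big\}\ge c_0.$$

*Proof.* By compactness, it is enough to exclude a point with $Q_u\succeq\mathbf F(\Gamma_u)$, $Q_v\succeq\mathbf F(\Gamma_v)$ and $\varrho\le1$. Write $x=2\alpha R/t$ and $\lambda_s=x\theta_s^2$.

The linear bound on $\mathbf F$ shows that $\Lambda^{1/2}$ maps $\ker Q_u$ into $\ker Q_v$, and conversely. So $\ker Q_u$ is invariant under $\Lambda$, hence under $\Lambda^{1/2}$, and the two kernels coincide. An eigenvector of $\Lambda$ in this kernel with eigenvalue greater than 1 would give $\varrho>1$. The ranges of $Q_u$ and $Q_v$ therefore contain every coordinate direction with $\lambda_s>1$. For small $c$, both matrices dominate $\mathrm{diag}(c\,1_{\lambda_s>1})$.

If both dominate $\mathrm{diag}(q_s)$, then both dominate $\mathrm{diag}(F(\lambda_sq_s))$, by monotonicity. For $\lambda_s>1$, iterating from a small $c$ gives an increasing sequence that converges to a positive fixed point $q_s^\infty$. For $\lambda_s\le1$, put $q_s^\infty=0$.

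For any $x'<x$ we have $q_s^\infty\ge q(x'\theta_s^2)$. This follows from strict monotonicity of $F$ when $\lambda_s>1$, and from $q(x'\theta_s^2)=0$ otherwise. Consequently
$$\frac{2\alpha R}x=t\le\sum_s\theta_s^2\big(1-q(x'\theta_s^2)^2\big)\le\frac{2\alpha_cR}{x'}.$$
Letting $x'\uparrow x$ contradicts $\alpha>\alpha_c$. ∎

### D. The algorithm reaches the threshold

**Proof of Theorem 1(i).** Lemma 5 below gives $m(\lambda)\to\rho$ as $\lambda\to\infty$. Hence $\alpha>\alpha_c\ge\rho$, and Lemma 1 applies. Choose $\eta$ small compared with $r_0^2$, and take $c_0$ from Lemma 4.

Choose $\mathfrak F$ as follows. For every $R\times R$ matrix $C$ with $CC^\top\preceq(8\alpha R/\eta)\Theta^2$, some $f\in\mathfrak F$ must satisfy
$$\mathbb E\big[(u-f(\xi))(u-f(\xi))^\top\big]\preceq I-\mathbf F(CC^\top)+\tfrac{c_0}2I.\tag{8}$$
A finite family exists, because bounded Lipschitz maps are dense in $L^2$ and both sides are continuous on a compact set of matrices $C$.

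We apply Lemma 3 with $\bar\gamma_s=2\alpha R\theta_s^2/\eta$ and any $\bar q_s\in(F(\bar\gamma_s),1)$. We claim that a round starting with $\tau^2\ge\eta$ w.h.p. increases $\operatorname{Tr}(Q_u+Q_v)$ by a constant independent of $K$.

**Regression and residual.** Batch $k$ has not been used before, and there are $O(\log^2M)$ regressors. Thus $\|\hat X_\parallel-X_\parallel\|$ and $|\hat\tau^2-\tau^2|$ are $O(M^{-1/5})$ w.h.p.

Each reserved coordinate of $h$ is a martingale with bounded variance, so these coordinates have total norm $O(M^{1/4}\log M)$. By (1) and (5), $\hat h_i$ is within $O(M^{1/3})$ of $g_i\cdot h$ when $g_i$ is appended. For the same reasons, $\|P_{\mathcal G}^\perp h\|=O(M^{1/3})$ after item 2. Together with Lemma 3(b), this gives
$$\|\hat h-h\|=O(M^{1/3}),\qquad\|h\|^2/M=2\alpha R/\tau^2+o(1).\tag{9}$$

**Denoising.** By Lemma 2, we can realize the type U vectors as
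$$P_{\mathcal U'}^\perp\big((g_i\cdot h)Xb+w_{ib}\big)+O(\log M).$$
The $w_{ib}$ are independent standard Gaussian vectors, independent of $U,V$. The error accounts for the single direction of reduced variance. Collect the $O(\log M)$ vectors $w_{ib}$ in a matrix $\mathbf W$.

Item 3 restores the projected-out part of the signal, and $\|P_{\mathcal U'}w_{ib}\|=O(\log M)$. Hence, in Frobenius norm,
$$Z=UC_1+\mathbf WO_1+o(\sqrt M),\qquad C_1C_1^\top=\Gamma_u+o(1),$$
where $O_1$ has orthonormal columns. It follows that $Z^\top Z/M=I+C_1^\top C_1+o(1)$ in operator norm. Since $C_1$ has rank at most $R$, we get $\|C_1(I-EE^\top)\|_{\rm op}=o(1)$. Thus
$$ZE=UC+\mathbf WO+o(\sqrt M),\qquad CC^\top=\Gamma_u+o(1),$$
where $O$ has $R$ orthonormal columns.

For fixed $C$ and $O$, the rows of $(U,UC+\mathbf WO)$ are i.i.d. copies of $(u,\xi)$. The empirical version of the left side of (8) then concentrates at an exponential rate. A net of size $e^{O(\log M)}$ makes this uniform in $C$ and $O$, so their dependence on the data is harmless.

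The columns of $f(ZE)$ belong to the enlarged $\mathcal U$. The new overlap therefore satisfies
$$Q_u^{\rm new}\succeq\mathbf F(\Gamma_u)-\big(\tfrac{c_0}2+o(1)\big)I,\qquad Q_u^{\rm new}\succeq Q_u.$$
If the first quantity in Lemma 4 is at least $c_0$, then $\operatorname{Tr}Q_u$ increases by at least $c_0/3$. The second quantity is treated in the same way.

**Spectral step.** By Lemma 2, conditionally on the past,
$$B=(\hat g\cdot h)X_\perp+W+O(\log M),$$
where $W$ is a standard Gaussian matrix on $\mathcal U^\perp\times\mathcal V^\perp$. By (9), the first term has operator norm $(\varrho+o(1))\sqrt M$.

We use the following result [19]. Let $W$ be an $n\times n$ standard Gaussian matrix, so that $\|W\|_{\rm op}/\sqrt n\to2$. Add an independent matrix of bounded rank whose norm is asymptotic to $\varrho\sqrt n$, with $\varrho>1$. Then the norm of the sum is asymptotic to $(\varrho+1/\varrho)\sqrt n$.

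So if $\varrho\ge1+c_0$, then $\|B\|_{\rm op}\ge(2+2c)\sqrt M$ w.h.p. For large $K'$, power iteration finds unit vectors $a\perp\mathcal U$ and $b\perp\mathcal V$ with $a^\top Bb\ge(2+c)\sqrt M$. The noise accounts for at most $(2+o(1))\sqrt M$ of this. Hence $a^\top X_\perp b\ge c'$, and $\|U^\top a\|^2/M\ge c''$. Adding $a$ to $\mathcal U$ increases $\operatorname{Tr}Q_u$ by this amount. The claim follows.

**End of the proof.** The total trace is at most $2R+o(1)$. For a large constant $K$, some round therefore starts with $\tau^2<\eta$. In that round $\|\hat X_\parallel-X\|\le2\sqrt\eta$. By perturbation of singular subspaces, one of the starting points of Sec. II C satisfies the hypothesis of Lemma 1.

Run each refinement for $C\log(\varepsilon^{-1}\log M)$ steps. One candidate then has error at most $\varepsilon/\log^2M$. The last reserved measurement is independent of all candidates. W.h.p. the residual of each candidate on it is within a factor $\log M$ of that candidate's error. The selected candidate thus has error at most $\varepsilon$. ∎

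## IV. PHASES AND PHASE TRANSITIONS

Put $\varphi(\lambda)=m(\lambda)-\rho$. In (2), a component that is still invisible contributes less than its share $\rho$, while a component in the course of being recovered contributes more. The following lemma, proved in Appendix B, makes this precise.

**Lemma 5.** *There is $\lambda_0>0$ such that $\varphi<0$ on $(0,\lambda_0)$ and $\varphi>0$ on $(\lambda_0,\infty)$. As $\lambda\to\infty$, $\varphi(\lambda)$ is of exact order $\lambda^{-1/2}(\log\lambda)^{3/2}$.*

**Proof of Theorem 2.** The lemma gives $\alpha_1>\rho$. Define
$$\mathcal I_\beta(x)=\int_0^x\varphi(\lambda)\lambda^{\beta-1}d\lambda.$$
For $0<\beta<1/2$, the function $\lambda_0^{-\beta}\mathcal I_\beta(\infty)$ is finite and continuous in $\beta$. It is strictly increasing because $\varphi$ changes sign at $\lambda_0$. It tends to $-\infty$ as $\beta\to0$, since $\varphi(0)=-\rho$, and to $+\infty$ as $\beta\to1/2$. It therefore has a unique root $\beta_c$, and $p_c=1/(2\beta_c)$.

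**(a)** The upper bound is immediate. For the lower bound, choose $\lambda>\lambda_0$ with $m(\lambda)$ arbitrarily close to $\alpha_1$, and take $x=\lambda/\min_s\theta_s^2$. All other terms of (2) are then at least $\rho$.

Conversely, for each $\delta>0$ we have $\varphi\le\delta$ outside a compact subinterval of $(0,\infty)$. When the ratios are large, this interval contains at most one of the numbers $x\theta_s^2$.

**(b)** Put $\beta=1/(2p)$. The empirical distribution function of the $\theta_s^2$ converges uniformly to $t^\beta$ on $[0,1]$. The function $m$ is a uniform limit of step functions, because $q$ is monotone and $m$ has a limit at infinity. The average in (2) therefore converges uniformly in $x$, and
$$\lim_{R\to\infty}\alpha_c-\rho=\sup_{x>0}\ \beta x^{-\beta}\mathcal I_\beta(x).$$
The right side is nonnegative, as one sees by letting $x\to\infty$. The function $\mathcal I_\beta$ first decreases from zero and then increases to $\mathcal I_\beta(\infty)$, which is $+\infty$ for $\beta\ge1/2$. The supremum vanishes exactly when $\beta\le\beta_c$.

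**(c)** For the upper bound, take the spectrum of (b) with $p=p_c$, and raise all values below $1/\kappa$ to $1/\kappa$. This changes a fraction at most $\kappa^{-1/p_c}$ of the terms in (2), each by at most 1. Now let $R\to\infty$.

For the lower bound, rescale so that $t_s=\theta_s^2\in[\kappa^{-2},1]$, and put $\beta=\beta_c$. Let
$$G(x)=\frac1R\sum_s\varphi(xt_s),\qquad D=\sup_xG(x)=\alpha_c-\rho.$$
Since $\mathcal I_\beta(\infty)=0$, for $0<t\le1$ we have
$$\int_1^\infty\varphi(xt)\,x^{\beta-1}dx=-t^{-\beta}\mathcal I_\beta(t)\ge c.$$
The last inequality holds because the middle expression is positive and continuous, and tends to $\rho/\beta$ as $t\to0$.

Fix $\beta'\in(\beta,1/2)$, and let $x_0=\lambda_1\kappa^2$ with $\lambda_1$ a large constant. For $x\ge x_0$, every $xt_s$ is in the asymptotic range of Lemma 5. Hence $G(x)\le C(x/x_0)^{-\beta'}G(x_0)\le C(x/x_0)^{-\beta'}D$. Averaging the previous display over $s$ gives
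$$c\le\int_1^\infty G(x)\,x^{\beta-1}dx\le CDx_0^\beta.$$
Thus $D\ge c\,\kappa^{-2\beta_c}$.

**(d)** Since $m(\lambda)=\lambda/2$ for $\lambda<1$,
$$\mathcal I_\beta(1)=\frac1{2(1+\beta)}-\frac\rho\beta.$$
Appendix B gives two bounds that are uniform in $\rho$:

- for $\delta>0$, $\lambda\ge1+\delta$ and $\rho$ small enough, $|\varphi(\lambda)|\le C_\delta\,\rho\,\lambda^{-7/16}$;
- for $\beta'<1/2$, $\lambda\ge1$ and $\rho\ge1/2$, $\varphi(\lambda)\le C_{\beta'}\lambda^{-\beta'}$.

Take $\beta=k\rho$ with $k$ fixed. The first bound and $|\varphi|\le1$ show that $\mathcal I_\beta(\infty)\to1/2-1/k$ as $\rho\to0$. Hence $\beta_c\sim2\rho$.

Now fix $\beta<1/2$ and let $\rho\to1$. The second bound and $\varphi\le1-\rho$ show that the positive part of the integral over $[1,\infty)$ tends to zero. Meanwhile $\mathcal I_\beta(1)$ has a negative limit. Hence $\beta_c\to1/2$. ∎

## V. CONCLUSION

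For the model considered here, Eq. (2) gives the exact recovery threshold of first-order algorithms. The rank independence found in [4] is the special case in which all its terms coincide. That case has the widest possible hard phase.

With widely separated singular values, the excess of measurements over the counting bound approaches that of a single rank-one component, instead of $R$ times that amount. A condition number polynomial in $R$ is already enough to close the hard phase as $R\to\infty$, with no change to the i.i.d. measurement operator. Equally spaced singular values are never enough, since $p_c>1$.

We have not treated measurement noise, ranks that grow with $M$, or lower bounds outside the query model.

## APPENDIX A: DETAILS FOR THE FINAL REFINEMENT

We prove Lemma 1 with a subgradient method for a sharp objective, following the approach of [20]. Here $\mathcal A$, $y$ and $L$ refer to the unreserved measurements.

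Write $w=(w_u,w_v)$ for a pair of factors divided by $\sqrt M$, and let $\mathcal X(w)=w_u\Theta w_v^\top$. Let $w^*$ be the truth, $I^*$ its support, and $J=D\mathcal X(w^*)$. Given the starting point $w^0$, set
$$I^0=\{k:|w^0_k|\ge\sqrt{r_0/M}\}.$$
At most $r_0M$ entries of $w^0-w^*$ reach this level. W.h.p. at most $C\sqrt{r_0}M$ nonzero entries of $w^*$ lie below twice this level. So $|I^0\triangle I^*|\le C\sqrt{r_0}M$.

To fix the scaling invariance, restrict $w$ to the affine space
$$\langle w_{u,s},w^0_{u,s}\rangle=\|w^0_{u,s}\|^2,\qquad s=1,\dots,R.$$
Rescaling the columns of $w^*$ gives a point $w^\dagger$ of this space with $\mathcal X(w^\dagger)=X$, support $I^*$, and $\|w^\dagger-w^*\|\le Cr_0$. Consider
$$\Phi(w)=L^{-1/2}\|\mathcal A\mathcal X(w)-y\|+M^{-1/2}\sum_{k\notin I^0}|w_k|.$$
Let $\zeta(w)$ be its gradient, where a norm or absolute value is given derivative zero at zero. It costs $O(R)$ queries. By (1), $\|\zeta(w)\|\le C$ near $w^*$.

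Put $e=w-w^\dagger$, with $\|e\|\le Cr_0$, and let $e_{\rm off}$ be its restriction to the complement of $I^*$. Since $\mathcal X$ is bilinear, (1) and the bound on $|I^0\triangle I^*|$ give
$$\langle\zeta(w),e\rangle\ge L^{-1/2}\|\mathcal AJe\|+M^{-1/2}\|e_{\rm off}\|_1-Cr_0^{1/4}\|e\|.\tag{10}$$
We show that the first two terms are together at least $c\|e\|$, with $c$ independent of small $r_0$.

Split $e=e'+e''$, where $e'$ keeps the entries in $I^*$ and the $\delta M$ largest other entries. Then $\|e''\|\le\|e_{\rm off}\|_1/\sqrt{\delta M}$.

The matrix $Je'$ lies in one of $e^{O(\delta\log(1/\delta))M}$ subspaces that are independent of $A$. Each has dimension at most $(2\rho R+\delta+o(1))M$. As $\alpha>\rho$, for small $\delta$ the smallest singular value bound for Gaussian matrices and a union bound give
$$L^{-1/2}\|\mathcal AJe'\|\ge c\|Je'\|.\tag{11}$$

The kernel of $J$ consists of the pairs $(w_u^*H,\,-w_v^*\Theta H^\top\Theta^{-1})$ with $H\in\mathbb R^{R\times R}$. The nonzero singular values of $J$ are bounded below. So $e'$ is within $C\|Je'\|$ of such a pair, and it remains to bound $H$.

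The column $e'_{u,s}$ vanishes on all but $\delta M$ of the rows where $w^*_{u,s}$ vanishes. On the remaining rows, the other columns of $w_u^*$ have Gram matrix at least $\frac{1-\rho}2I$, w.h.p. for small $\delta$, whichever rows were removed. The off-diagonal entries of $H$ are therefore $O(\|Je'\|)$.

The constraint $\langle e_{u,s},w^0_{u,s}\rangle=0$ then bounds the diagonal entries by $C(\|Je'\|+\|e''\|+r_0\|e\|)$. Hence
$$\|e\|\le C\big(\|Je'\|+\|e''\|+r_0\|e\|\big).$$
Combining this with (1), (10) and (11), we get $\langle\zeta(w),e\rangle\ge c\|e\|$ for small $r_0$.

Let $C$ bound $\|\zeta\|$, and decrease $c$ so that $2c^2\le C^2$. Let $d_0$ be a bound of order $r_0$ on $\|w^0-w^\dagger\|$, and put $d_k=d_0(1-c^2/C^2)^{k/2}$. Take steps of size $cd_k/C^2$ along $-\zeta$, projected on the affine space. If $\|e_k\|\le d_k$, then
$$\|e_{k+1}\|^2\le\|e_k\|^2-\frac{2c^2}{C^2}d_k\|e_k\|+\frac{c^2}{C^2}d_k^2\le d_{k+1}^2.$$
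The last inequality follows by convexity from the cases $\|e_k\|=0$ and $\|e_k\|=d_k$. This proves Lemma 1. ∎

## APPENDIX B: DETAILS FOR THE SCALAR CHANNEL

Put $S=\gamma/\rho$ and $k_\rho=\rho/(1-\rho)$. For a standard Gaussian $Z$, define
$$\pi=\frac1{1+k_\rho(1+S)^{-1/2}e^{SZ^2/2}},\qquad\omega(S)=\mathbb E[Z^2\pi]\in(0,1).$$
Here $\pi$ is the posterior probability of $u=0$ at the observation $\xi=\sqrt{1+S}\,Z$. Given $u\neq0$, the variable $\sqrt\gamma u$ is Gaussian with mean $S\xi/(1+S)$ and variance $S/(1+S)$. The law of total variance gives
$$1-F(\gamma)=\frac{1+S\omega}{1+S}.$$
When $q(\lambda)>0$, set $\gamma=\lambda q(\lambda)$, so that $m=\gamma(1-F^2)/(2F)$. Substitution yields
$$\varphi(\lambda)=\frac{\rho\,(\Psi(S)-1)}{2(1+S)(1-\omega)},\qquad\Psi(S)=2(1+S)\omega+S^2\omega(2-\omega).\tag{12}$$

**Monotonicity of $\Psi$.** In the variable $\xi$,
$$(1+S)^{3/2}\omega=\frac1{\sqrt{2\pi_0}}\int\frac{\xi^2\,d\xi}{e^{\xi^2/(2(1+S))}+k_\rho(1+S)^{-1/2}e^{\xi^2/2}},$$
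where $\pi_0=3.14\ldots$ is the circle constant. The integrand increases with $S$. Differentiating gives
$$\omega'\ge-\frac{3\omega}{2(1+S)},\qquad\big((1+S)\omega\big)'=\frac12\,\mathbb E\big[Z^2(Z^2-1)\pi^2\big].\tag{13}$$

For $S\le1$ the last expectation is nonnegative. Indeed, under the weight $Z^2e^{-SZ^2}$ the mean of $Z^2$ is $3/(1+2S)\ge1$. The remaining factor $\pi^2e^{SZ^2}$ increases with $Z^2$, so it can only raise this mean.

The first term of $\Psi$ thus has nonnegative derivative for $S\le1$. By (13), its derivative is at least $-\omega$ for all $S$. Also by (13), the derivative of the second term is at least
$$\omega(2-\omega)\,\frac{S(4+S)}{2(1+S)}.$$
This is positive, and it exceeds $\omega$ for $S\ge1$. So $\Psi$ increases strictly from $\Psi(0)=2(1-\rho)$.

**Proof of Lemma 5.** For $\lambda<1$ we have $\varphi=\lambda/2-\rho$. At $\lambda=1$ this expression has the sign of $\Psi(0)-1$. For $\lambda>1$, the parameter $S$ is positive and strictly increasing in $\lambda$. By (12), $\varphi$ changes sign at most once, from negative to positive.

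For large $S$, the weight $\pi$ is bounded below when $Z^2\le(\log S)/S$. It is at most $\min(1,C\sqrt S\,e^{-SZ^2/2})$ everywhere. Hence $\omega$ is of exact order $S^{-3/2}(\log S)^{3/2}$. Since $\lambda-1\le\rho S\le\lambda$, Eq. (12) gives the stated asymptotics, and shows that the sign change occurs. ∎

**Uniform bounds.** For $0<a\le1$, the inequality $(1+x)^{-1}\le x^{-a}$ gives
$$\omega\le k_\rho^{-a}(1+S)^{a/2}(1+aS)^{-3/2}.$$
When $S\ge1$ and $\omega\le1/2$, Eq. (12) gives $|\varphi|\le C\rho\,(S\omega+1/S)$.

For small $\rho$ and $\lambda\ge1+\delta$, take $a=1/8$ and use $S\ge(\lambda-1)/\rho$. This gives $|\varphi|\le C_\delta\,\rho\,\lambda^{-7/16}$.

For $\rho\ge1/2$ we have $k_\rho\ge1$. Taking $a=1-2\beta'$ gives $\varphi\le C_{\beta'}\lambda^{-\beta'}$ for large $\lambda$, and $\varphi\le1$ covers the remaining range. These are the two bounds used for Theorem 2(d).
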